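\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\WPROP}{\mathsf{WPROP}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{On the Logarithmic Gap between Weighted PROPX and\\ Pareto Optimality for Indivisible Chores with Positive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An allocation of indivisible chores is weighted proportional up to any item (weighted PROPX) if no agent exceeds her share of her total cost once an arbitrary chore is deleted from her bundle. Such allocations always exist under additive costs, but Aziz and Li (2026) showed that all of them can be Pareto dominated, even when every cost is strictly positive. We determine the size of this conflict up to a constant factor. For $n$ agents with strictly positive additive costs and arbitrary shares, the best approximation of weighted PROPX that can always be combined with Pareto optimality is $\Theta(\log n)$. In particular, no constant factor suffices. The lower bound is unchanged if any $r$ chores may be deleted instead of one, for every $r$. The loss is governed by the diversity of the shares: with $d\geq2$ distinct shares, the best factor lies between $d$ and $2d$. With equal shares and strictly positive additive costs, there is always a Pareto optimal allocation in which every agent receives at most one chore or incurs at most twice her proportional share. Thus $2$-PROPX and Pareto optimality are compatible in that setting.
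\end{abstract}

\section{Introduction}

Proportionality asks that each agent bear no more than her share of a common burden, as measured by her own costs~\cite{Steinhaus}. The shares may be equal, or they may reflect different obligations. When the chores are indivisible, the requirement has to be relaxed, since a single costly chore must go to someone.

Two relaxations are standard. Proportionality up to one item (PROP1) lets an agent disregard her most costly chore. Proportionality up to any item (PROPX) lets her disregard only her least costly one. For additive costs, both can be satisfied under arbitrary shares~\cite{AMS,Moulin,LLW}. They differ in their relation to efficiency. Weighted PROP1 can always be combined with Pareto optimality (PO), and even with fractional Pareto optimality (fPO)~\cite{AMS}. Aziz et al.~\cite{ALMWZ} showed that PROPX conflicts with fPO, and that it conflicts with PO when some costs are zero. Aziz and Li~\cite{AL} then proved that weighted PROPX conflicts with PO under strictly positive costs, for every number $n\geq2$ of agents.

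These results concern exact fairness and do not say whether the conflict is serious. For instance, the two-agent example in~\cite{AL} has a PO allocation that misses weighted PROPX by a factor of only $100/99$. On the other side, we know of no guarantee for general positive costs beyond the trivial factor $n$, obtained by giving every chore to an agent with the largest share. This leaves the following question.

\begin{quote}
\textit{Under strictly positive costs, how closely can a Pareto optimal allocation approximate weighted PROPX?}
\end{quote}

The usual route to efficiency is of no help here. Market-based methods produce fPO allocations, and these cannot guarantee any factor below $n$, even for equal shares (Proposition~\ref{prop:fpo}). A positive answer therefore needs a certificate of efficiency that uses indivisibility. A strong negative answer needs a Pareto improvement of every allocation that is even roughly fair.

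We provide both. The best factor is $\Theta(\log n)$ for arbitrary shares, and it is at most $2$ for equal shares.

\subsection{Main Results}

Call an allocation $\alpha$-WPROPX if every agent is within $\alpha$ times her weighted proportional share after any one of her chores is deleted. The table gives our bounds on the best $\alpha$ for which an $\alpha$-WPROPX and PO allocation always exists. All entries assume strictly positive additive costs.

\begin{center}
\begin{tabular}{lcc}
\toprule
Instances & Lower bound & Upper bound\\
\midrule
$n$ agents, arbitrary shares & $\Omega(\log n)$ & $2(1+\ln n)$\\
at most $d$ distinct shares, $d\geq2$ & $d$ & $2d$\\
largest share at most $\rho$ times the smallest & $\Omega(\log\rho)$ & $2(1+\ln\rho)$\\
equal shares & -- & $2$\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds come from one construction (Theorem~\ref{thm:lower}). For the logarithmic bound it uses at most $13n$ chores. The bounds also survive a much more generous fairness requirement: for every $r$, they hold with the same constants when any $r$ chores may be deleted, using $O(rn)$ chores for the logarithmic bound. Hence no combination of a constant factor and a constant number of arbitrary deletions is compatible with PO. Deleting the single most costly chore, in contrast, suffices with factor one~\cite{AMS}. Since exact weighted PROPX allocations always exist, the whole loss is caused by the demand for efficiency.

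The upper bounds rest on a structural result for equal shares (Theorem~\ref{thm:equal}). We set aside some chores and equally many agents, so that each of these chores costs every remaining agent more than twice her share. The other chores can be divided among the remaining agents with nobody above twice her share. No Pareto improvement can cross this division. Applying the result to a suitable group of agents with the largest shares gives the weighted bounds (Theorem~\ref{thm:weighted}).

\subsection{Other Related Work}

The closest work is that of Aziz and Li~\cite{AL}, and we use two of its ideas. Their construction for $n\geq3$ gives agents private chores that are nearly free for them, and uses a costly chore that its holder cannot combine with anything else. Our lower bound adds a hierarchy of scales and a chain of exchanges between them. Their cycle argument for instances with no more chores than agents is the basis of the last step in our proof of Theorem~\ref{thm:equal}. Exact PROPX and PO are known to be compatible under positive costs for two agents with equal shares and for lexicographic or bi-valued costs~\cite{ALMWZ}, and also when there are at most $n$ chores~\cite{AL}.

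\paragraph{Weighted Fairness}
Li et al.~\cite{LLW} compute weighted PROPX allocations by a bid-and-take procedure, which hands chores to the active agent with the lowest normalized cost and retires agents who have done enough. Lemma~\ref{lem:packing} combines this idea with augmenting paths. Our use of Hall's condition to split the agents is in the spirit of envy-free matchings~\cite{AS}. Other notions studied for chores with unequal shares include weighted maximin shares~\cite{ACL}, the AnyPrice share~\cite{FH}, and weighted envy-freeness up to one item (EF1)~\cite{WZZ}.

\paragraph{Fairness vs. Efficiency}
Mahara~\cite{Mahara} proved that weighted EF1 and PO are compatible for additive chores. Earlier, Garg et al.~\cite{GMQ} combined PO with a $2$-approximation of envy-freeness up to two chores. Both guarantees allow an agent to delete her most costly chores. For envy-freeness up to any item (EFX) with equal shares, a $2$-approximation always exists~\cite{GM}. This implies $2$-PROPX, but it comes without a guarantee of PO. He and Tao~\cite{HT} showed that exact EFX allocations of chores may not exist, and that EFX and PO conflict for positive bi-valued costs. For goods with positive values, Mahabadi et al.~\cite{MRT} ruled out PO together with any approximation of EFX better than $2/3$, and raised the question of constant factors in that setting.

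\section{Model and Solution Concepts}

An instance has a set $N$ of $n$ agents and a nonempty finite set $M$ of indivisible chores. Agent $i$ has an additive cost function $c_i$ and a share $s_i>0$, with $\sum_{i\in N}s_i=1$. The costs are \emph{strictly positive} if $c_i(e)>0$ for all $i\in N$ and $e\in M$. An allocation $\bX=(X_i)_{i\in N}$ partitions $M$ into possibly empty bundles. The weighted proportional share of agent $i$ is $\WPROP_i=s_ic_i(M)$.

\begin{definition}[Approximate weighted PROPX]
Let $\alpha>0$ and let $r\geq1$ be an integer. An allocation $\bX$ is $\alpha$-WPROPX$_r$ if
\[
c_i(X_i\setminus S)\leq\alpha\cdot\WPROP_i
\qquad\text{for all $i\in N$ and all $S\subseteq X_i$ with $|S|=r$.}
\]
For $r=1$ we write $\alpha$-WPROPX, or $\alpha$-PROPX if the shares are equal.
\end{definition}

Weighted PROPX is the case $\alpha=r=1$. The requirement weakens as $\alpha$ or $r$ grows.

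\begin{definition}[PO and fPO]
An allocation $\bY$ \emph{Pareto dominates} $\bX$ if $c_i(Y_i)\leq c_i(X_i)$ for all $i\in N$, with at least one strict inequality. An allocation is PO if no allocation Pareto dominates it. It is fPO if it remains undominated when chores may be split fractionally, with costs extended linearly.
\end{definition}

Multiplying one agent's costs by a positive constant affects none of these notions.

\section{Approximate weighted PROPX and Pareto optimality}

Costs are strictly positive throughout this section, except in Proposition~\ref{prop:fpo}(a). We first prove the lower bound and then match it.

\subsection{No constant factor suffices}

The construction has $d$ levels of agents, each with total share $1/d$, and $d$ classes of chores of increasing size. Class $t$ is too numerous for level $t$, and its chores are too large for the lower levels. Its surplus must therefore move up to higher levels, or go to agents who give up their own nearly free private chores in order to stay fair. We show that the second option always admits a Pareto improvement. The surplus of the top class then has nowhere to go.

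\begin{theorem}
\label{thm:lower}
Let $d\geq2$, $x\geq2$, $r\geq1$ and $n\geq x^{7d}$ be integers, and let
\[
\alpha=d\left(\frac{x}{x+4}\right)^2.
\]
There is an instance with $n$ agents and strictly positive additive costs in which no allocation is both $\alpha$-WPROPX$_r$ and PO. It has exactly $d$ distinct shares, its largest share is at most $x^{3d}$ times its smallest, and it has at most $(x^2+3x+3)rn$ chores.
\end{theorem}

\begin{proof}
Let $\lambda=x^4$, let $w_t=\lambda^{t-1}$ for $t=1,\ldots,d$, and let $W=w_d$.

\medskip\noindent\emph{Agents.}
Let $D=\sum_{t=1}^dx^{3(d-t)}$. Then $D\leq2x^{3(d-1)}\leq W$ and $DW\leq2x^{7(d-1)}\leq n$. Hence $a=\lfloor n/D\rfloor$ satisfies $a\geq W$ and $0\leq n-aD<a$. Put
\[
n_t=ax^{3(d-t)}\qquad\text{and}\qquad m_t=(x^2+3x)\,n_t.
\]
Partition the agents into \emph{levels} $N_1,\ldots,N_d$, with $|N_t|=n_t$ for $t\geq2$ and $|N_1|=n_1+(n-aD)$. Since $a\leq n_1/x^3$, we have, for every $t$,
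\begin{equation}
\label{eq:sizes}
W\leq n_t\leq|N_t|\leq\left(1+\frac1{x^3}\right)n_t,
\qquad
\sum_{u>t}|N_u|\leq\frac{n_t}{x^3-1},
\qquad
n\leq\frac32\,n_1.
\end{equation}
Each agent in $N_t$ has share $1/(d|N_t|)$. There are $d$ distinct shares, and the ratio of the largest to the smallest is $|N_1|/|N_d|\leq x^{3(d-1)}+1\leq x^{3d}$.

\medskip\noindent\emph{Chores.}
Every agent has $2r$ \emph{private} chores of her own. All other chores are \emph{ordinary}. Each ordinary chore $e$ has a weight $w(e)$, as follows.
\begin{itemize}
\item Class $1$ consists of $rm_1$ chores of weight $1/r$, called \emph{grains}.
\item For $2\leq t\leq d$, class $t$ consists of $m_t$ chores of weight $w_t$.
\item The \emph{ladder} consists of chores $f_1,\ldots,f_W$, where $w(f_p)=p$.
\end{itemize}
Thus class $t$ has total weight $m_tw_t$ for every $t$. The number of chores is at most $2rn+r(x^2+3x)n+W\leq(x^2+3x+3)rn$. An agent $i\in N_t$ has the following costs.
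\[
\begin{array}{l|c}
\text{Chore $e$}&c_i(e)\\ \hline
\text{ordinary, with }w(e)\leq w_t&w(e)\\
\text{ordinary, with }w(e)>w_t&x^2w_t+w(e)/W\\
\text{private to another agent}&1/r\\
\text{private to }i&1/(2rW)
\end{array}
\]
All costs are strictly positive, and a grain costs $1/r$ to every agent. The table also gives
\begin{equation}
\label{eq:step}
c_i(e)-c_i(f_{p-1})\geq\frac1W
\qquad\text{for every ordinary chore $e$ of integer weight $p$,}
\end{equation}
where the term $c_i(f_0)$ is read as zero.

\medskip\noindent\emph{Proportional shares.}
Fix $i\in N_t$. Note that $n_uw_u=n_1x^{u-1}$ for every $u$, and that each ordinary chore costs $i$ at most $(x^2+1)w_t$. We bound $c_i(M)$ in four parts.
\begin{itemize}
\item Classes $1,\ldots,t$ cost $\sum_{u\leq t}m_uw_u\leq m_tw_t\cdot x/(x-1)$.
\item The higher classes contain at most $m_t/(x^3-1)$ chores. As $x^3-1\geq(x-1)(x^2+1)$, they cost at most $m_tw_t/(x-1)$.
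\item The ladder costs at most $n_tw_t$. For $t<d$, this follows from $W\leq n_t/x^3$ and $x^2+1\leq x^3$. For $t=d$, each of its $W\leq n_d$ chores costs at most $w_d$.
\item The private chores cost at most $2n\leq3n_1\leq3n_tw_t$.
\end{itemize}
Therefore
\[
\frac{c_i(M)}{n_tw_t}\leq(x^2+3x)\,\frac{x+1}{x-1}+4=x^2+5x+12+\frac8{x-1}\leq(x+4)^2.
\]
Since $s_i\leq1/(dn_t)$, we obtain
\begin{equation}
\label{eq:budget}
\alpha\cdot\WPROP_i\leq x^2w_t\qquad\text{for every }i\in N_t.
\end{equation}

Now suppose that $\bX$ is both $\alpha$-WPROPX$_r$ and PO. Call an agent \emph{regular} if she holds at least $r$ of her own private chores, and \emph{irregular} otherwise. Deleting $r$ private chores from a regular agent's bundle leaves all her ordinary chores in place. By~\eqref{eq:budget}, the ordinary chores of a regular agent in $N_t$ cost her at most $x^2w_t$ in total. Consequently, each of them has weight at most $w_t$ and costs her exactly its weight.

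For $t<d$, a \emph{$t$-packet} is a set of class-$t$ chores of total weight exactly $w_{t+1}$, all held by one agent of level greater than $t$. It costs its holder $w_{t+1}$.

\medskip\noindent\emph{Step 1: If regular agents hold all of class $t$, then $t<d$ and there are at least $\lambda^{d-2}$ disjoint $t$-packets.}
Agents below level $t$ hold no class-$t$ chore. By~\eqref{eq:sizes}, the agents of level $t$ hold class-$t$ chores of total weight at most $x^2w_t|N_t|\leq(x^2+1)n_tw_t$. This is less than $m_tw_t$, so there is a higher level and $t<d$.

The weight of a class-$t$ chore divides $w_{t+1}$. Hence each agent above level $t$ can split her class-$t$ chores into $t$-packets and a remainder of weight less than $\lambda w_t$. By~\eqref{eq:sizes}, the remainders have total weight at most $x^4n_tw_t/(x^3-1)\leq2xn_tw_t$. The packets therefore have total weight at least
\[
\bigl((x^2+3x)-(x^2+1)-2x\bigr)n_tw_t=(x-1)n_tw_t\geq Ww_t.
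\]
Each has weight $\lambda w_t$, so there are at least $W/\lambda=\lambda^{d-2}$ of them.

\medskip\noindent\emph{Step 2: Regular agents hold all grains.}
Suppose an irregular agent $i$ holds a grain. Some private chore of $i$ is held by another agent $j$. Exchanging these two chores leaves the cost of $j$ unchanged and lowers the cost of $i$. This contradicts PO.

\medskip\noindent\emph{Step 3: Regular agents hold all ordinary chores.}
Suppose not. Among the ordinary chores held by irregular agents, let $e$ have minimum weight, and let $i$ be its holder. By Step~2, $e$ is not a grain, so $p=w(e)$ is an integer with $1\leq p\leq W$. Let $t\geq2$ be the smallest index with $p\leq w_t$.

Regular agents hold all of classes $1,\ldots,t-1$. For class $1$ this is Step~2, and for $2\leq u<t$ it follows from $w_u<p$. So Step~1 supplies $\lambda^{d-2}$ disjoint $u$-packets for every $u<t$. Likewise, if $p\geq2$, then $f_{p-1}$ is held by a regular agent.

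We modify $\bX$ with the help of a temporary pool. Take one $(t-1)$-packet from its holder $j$ and put it in the pool. Agent $j$ has level at least $t$, and her cost falls by $w_t$. Next, for $u=t-1,t-2,\ldots,2$, do the following. At the start of round $u$, the pool consists of $\lambda^{t-u}\leq\lambda^{d-2}$ chores of class $u$. Exchange each of them for a different $(u-1)$-packet. The holder of such a packet has level at least $u$, so she gives up cost $w_u$ and receives cost $w_u$. After these rounds (there are none if $t=2$), the pool consists of grains of total weight $w_t$. Distribute them as follows.
\begin{enumerate}
\item Agent $j$ receives $e$ from $i$, together with grains of total weight $w_t-p$. Since $c_j(e)=p$, this restores her original cost.
\item If $p\geq2$, the holder of $f_{p-1}$ gives it to $i$ and receives grains of total weight $p-1$. She is regular, so her cost is unchanged.
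\item Since $i$ is irregular, other agents hold at least $r$ of her private chores. Move $r$ of these chores to $i$, and replace each by one grain in the bundle it came from. The costs of those bundles are unchanged.
\end{enumerate}
These operations use grains of total weight $(w_t-p)+(p-1)+1=w_t$, so the pool is empty and we have an allocation. The chores taken from the bundles of $\bX$ are all distinct. By additivity, the cost calculations thus remain valid when one agent takes part in several operations.

Every agent other than $i$ has the same cost as in $\bX$. Agent $i$ is irregular, so under $\bX$ she held neither a packet that we used nor $f_{p-1}$. By~\eqref{eq:step}, her cost changes by
\[
-c_i(e)+c_i(f_{p-1})+\frac r{2rW}\leq-\frac1W+\frac1{2W}<0.
\]
This contradicts PO and proves Step~3.

\medskip
By Step~3, regular agents hold all of class $d$. This is impossible by Step~1.
\end{proof}

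\subsection{Equal shares}

With a single share value, a constant factor can be achieved, and in a stronger form than PROPX requires.

\begin{theorem}
\label{thm:equal}
Every instance with $n$ agents and strictly positive additive costs has a PO allocation $\bX$ such that, for every agent $i$,
\[
|X_i|\leq1\qquad\text{or}\qquad c_i(X_i)\leq\frac2n\,c_i(M).
\]
In particular, with equal shares, a $2$-PROPX and PO allocation exists.
\end{theorem}

For the proof, scale the costs so that $c_i(M)=n$ for every $i$. Call a chore $e$ \emph{affordable} for agent $i$ if $c_i(e)\leq2$. For $L\subseteq N$ and $S\subseteq M$, let $\Gamma_L(S)$ be the set of agents in $L$ for whom some chore of $S$ is affordable. We begin with a condition under which nobody needs to exceed cost $2$.

\begin{lemma}
\label{lem:packing}
Let $L$ be a set of $\ell\geq1$ agents, and let $R$ be a set of chores with $c_i(R)\leq\ell$ for every $i\in L$. Suppose that $|\Gamma_L(S)|\geq|S|$ for every $S\subseteq R$ with $|S|\leq\ell$. Then $R$ can be allocated among $L$ so that every agent has cost at most $2$.
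\end{lemma}

\begin{proof}
A \emph{state} consists of a proper subset $F\subsetneq L$ and disjoint bundles $X_j\subseteq R$, $j\in F$, such that
\[
c_j(X_j)\leq2\quad\text{and}\quad c_i(X_j)\geq1
\qquad\text{for all $j\in F$ and $i\in L\setminus F$.}
\]
The empty set gives a state. Choose a state that maximizes $|F|$ and, subject to this, the number of singleton bundles. Let $A=L\setminus F$, and let $U$ be the set of chores of $R$ in no bundle. Every $i\in A$ has $c_i(U)\leq\ell-|F|=|A|$. If $|A|=1$, give $U$ to the agent in $A$, and we are done. So assume $|A|\geq2$.

Suppose first that some $e\in U$ has $c_i(e)\geq1$ for every $i\in A$. Let $F_1\subseteq F$ be the set of agents with singleton bundles, and let $S$ consist of their chores and $e$. Then $|S|\leq|F|+1\leq\ell$. By Hall's theorem, the chores of $S$ can be matched to distinct agents of $L$ for whom they are affordable. The current matching between $S\setminus\{e\}$ and $F_1$ therefore has an augmenting path. Augmenting gives a matching between $S$ and $F_1\cup\{j\}$, for some $j\in L\setminus F_1$, in which every chore is affordable for its partner.

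Give each agent of $F_1\cup\{j\}$ her matched chore as a singleton. If $j\in F$, her old bundle becomes unallocated. Every chore of $S$ costs at least $1$ to every agent of $A$, and $F\cup\{j\}\neq L$ because $|A|\geq2$. We have thus obtained a state on $F\cup\{j\}$. It has more agents if $j\in A$, and more singletons if $j\in F$. Both cases contradict our choice.

Hence $\min_{i\in A}c_i(e)<1$ for every $e\in U$. Assign each $e\in U$ to an agent of $A$ who attains this minimum. Suppose some $j\in A$ receives cost more than $2$. Collect her chores one at a time until their cost to her first reaches $1$, and call the resulting set $T$. Then $1\leq c_j(T)<2$, and $c_i(T)\geq c_j(T)\geq1$ for every $i\in A$. Adding $j$ to $F$ with bundle $T$ gives a state with more agents, a contradiction. So every agent has cost at most $2$, and all of $R$ is allocated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
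Consider the pairs $(H,B)$ with $H\subseteq N$ and $B\subseteq M$ such that $|H|=|B|<n$ and
\begin{equation}
\label{eq:separate}
c_i(e)>2\qquad\text{for all $i\in N\setminus H$ and $e\in B$.}
\end{equation}
The pair $(\emptyset,\emptyset)$ qualifies. Choose a pair with $|B|$ as large as possible, and put $L=N\setminus H$, $R=M\setminus B$ and $\ell=|L|\geq1$.

We verify the hypotheses of Lemma~\ref{lem:packing}. By~\eqref{eq:separate}, every $i\in L$ has $c_i(R)\leq n-2|B|\leq\ell$. Suppose that $S\subseteq R$ satisfies $|\Gamma_L(S)|<|S|\leq\ell$. Then some $i\in L$ lies outside $\Gamma_L(S)$, so $2|S|<c_i(S)\leq\ell$. Choose $H'$ with $\Gamma_L(S)\subseteq H'\subseteq L$ and $|H'|=|S|<\ell$. The pair $(H\cup H',B\cup S)$ qualifies and is larger, a contradiction.

By the lemma, $R$ can be allocated among $L$ with all costs at most $2$. Pareto improvements preserve this bound. So we may choose such an allocation $(X_i)_{i\in L}$ that is PO among the allocations of $R$ to $L$. Next, choose a bijection $i\mapsto e_i$ from $H$ to $B$ that minimizes $\sum_{i\in H}c_i(e_i)$, and put $X_i=\{e_i\}$ for $i\in H$. Every agent now has one chore or cost at most $2$. It remains to prove that $\bX$ is PO.

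Let $\bY$ be an allocation with $c_i(Y_i)\leq c_i(X_i)$ for every $i\in N$. By~\eqref{eq:separate}, no agent of $L$ receives a chore of $B$ under $\bY$. We can therefore define $\varphi:H\to H$ by $e_i\in Y_{\varphi(i)}$. Following the proof of Proposition~3.1 in~\cite{AL}, consider the set $C$ of agents that lie on cycles of $\varphi$. For $i\in C$ and $j=\varphi(i)$,
\begin{equation}
\label{eq:cycle}
c_j(e_i)\leq c_j(Y_j)\leq c_j(e_j).
\end{equation}
As $\varphi$ permutes $C$, passing $e_i$ to $\varphi(i)$ for all $i\in C$ gives another bijection from $H$ to $B$. By minimality, equality holds throughout~\eqref{eq:cycle}. Strict positivity then gives $Y_{\varphi(i)}=\{e_i\}$ for every $i\in C$. In particular, $\varphi$ maps no agent of $H\setminus C$ into $C$. But iterating $\varphi$ from any agent of $H$ eventually reaches $C$, so $C=H$.

Thus every agent of $H$ has the same cost under $\bY$ as under $\bX$, and receives no chore of $R$. So $\bY$ allocates $R$ among $L$. By the choice of $(X_i)_{i\in L}$, no agent of $L$ is strictly better off either. Hence $\bY$ does not Pareto dominate $\bX$.
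\end{proof}

The constant $2$ is best possible for the guarantee displayed in Theorem~\ref{thm:equal}. With $n+1$ identical chores, some agent receives at least two and incurs at least $2n/(n+1)$ times her share. This example gives no lower bound for PROPX itself.

The theorem needs both positive costs and integral efficiency. Aziz et al.~\cite{ALMWZ} proved the two incompatibilities below for $\alpha=1$. We record that they extend to every nontrivial factor.

\begin{proposition}
\label{prop:fpo}
Let $n\geq2$ and $0<\alpha<n$, and let the shares be equal.
\begin{enumerate}
\item[(a)] If zero costs are allowed, an $\alpha$-PROPX and PO allocation may not exist.
\item[(b)] Under strictly positive costs, an $\alpha$-PROPX and fPO allocation may not exist.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $0\leq\delta<\varepsilon<1$ with $\alpha(1+n\varepsilon)<n$. Chore $b$ costs $1$ to everyone. For each agent $i$, there is a chore $q_i$ that costs $\delta$ to $i$ and $\varepsilon$ to all others. Then $\alpha\cdot\WPROP_i<1$ for every $i$. In an $\alpha$-PROPX allocation, the holder $i$ of $b$ therefore has no other chore, and $q_i$ is held by some $j\neq i$. For~(a), take $\delta=0$. Moving $q_i$ to $i$ is a Pareto improvement. For~(b), take $\delta>0$. Moving $q_i$ to $i$ and a fraction $(\delta+\varepsilon)/2$ of $b$ to $j$ lowers the costs of both agents.
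\end{proof}

\subsection{Unequal shares}

Label the agents so that $s_1\geq\cdots\geq s_n$, and let $\kappa=\max_{1\leq k\leq n}ks_k$.

\begin{theorem}
\label{thm:weighted}
Every instance with strictly positive additive costs has a PO allocation in which each agent $i$ receives at most one chore or has cost at most $(2/\kappa)\WPROP_i$. This allocation is $(2/\kappa)$-WPROPX. If there are $d$ distinct shares and $\rho=s_1/s_n$, then
\[
\frac1\kappa\leq\min\{1+\ln n,\;d,\;1+\ln\rho\}.
\]
\end{theorem}

\begin{proof}
Choose $k$ with $ks_k=\kappa$. Apply Theorem~\ref{thm:equal} to agents $1,\ldots,k$ and all the chores, and give nothing to the other agents. By strict positivity, those agents would also receive nothing in any dominating allocation, so the result is PO. An agent $i$ with at least two chores has $i\leq k$ and cost at most
\[
\frac2k\,c_i(M)=\frac2\kappa\,s_kc_i(M)\leq\frac2\kappa\,\WPROP_i.
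\]

We now bound $1/\kappa$. First, $1=\sum_js_j\leq\kappa\sum_{j=1}^n1/j\leq\kappa(1+\ln n)$. Second, for one of the $d$ share values, the agents with that share have total share at least $1/d$. If $j$ is the last of them, then $\kappa\geq js_j\geq1/d$. Third, for $y>0$, at most $\kappa/y$ agents have share at least $y$. Hence
\[
1=\int_0^{s_1}|\{j:s_j\geq y\}|\,dy\leq ns_n+\int_{s_n}^{s_1}\frac\kappa y\,dy\leq\kappa(1+\ln\rho).\qedhere
\]
\end{proof}

Together, the two directions give the bounds announced in the introduction.

\begin{corollary}
\label{cor:tight}
Let $r\geq1$. For a family of instances with strictly positive additive costs, let $\alpha^*$ be the infimum of all $\alpha$ such that every instance in the family has an $\alpha$-WPROPX$_r$ and PO allocation.
\begin{enumerate}
\item[(a)] For the family of all such instances with $n\geq2^{14}$ agents,
\[
\tfrac19\left\lfloor\tfrac17\log_2n\right\rfloor\leq\alpha^*\leq2(1+\ln n).
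\]
\item[(b)] For those with at most $d$ distinct shares, where $d\geq2$, we have $d\leq\alpha^*\leq2d$.
\item[(c)] For those whose largest share is at most $\rho$ times the smallest, where $\rho\geq64$,
\[
\tfrac19\left\lfloor\tfrac13\log_2\rho\right\rfloor\leq\alpha^*\leq2(1+\ln\rho).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:weighted}, since $\alpha$-WPROPX implies $\alpha$-WPROPX$_r$. The lower bounds follow from Theorem~\ref{thm:lower}. For~(a), take $x=2$ and $d=\lfloor(\log_2n)/7\rfloor$; the instance has at most $13rn$ chores. For~(b), take $n=x^{7d}$ and let $x$ tend to infinity. For~(c), take $x=2$, $d=\lfloor(\log_2\rho)/3\rfloor$ and $n=2^{7d}$.
\end{proof}

\section{Conclusion}

Under strictly positive additive costs, insisting on Pareto optimality weakens weighted PROPX by a factor of $\Theta(\log n)$ in the worst case. Allowing more arbitrary deletions does not help. The factor is at most twice the number of distinct shares, and this linear dependence is necessary. For equal shares, it is at most $2$.

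We have not determined the best constant for equal shares. In particular, our results do not decide the exact equal-share question raised in~\cite{AL}. Our positive results also establish existence only: the proof of Theorem~\ref{thm:equal} applies Pareto improvements until none remains, and we do not know whether a $2$-PROPX and PO allocation can be found in polynomial time.

\section*{Generative AI disclosure}

The results and the text of this paper were produced by an AI system. The proofs have not been checked by a human referee or a proof assistant.

\end{document}
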